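# A Short Proof of the Attention Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Attention Theorem of Gossner, Steiner, and Stewart concerns a decision-maker who inspects items one at a time. If her baseline strategy is stationary and satisfies independence of irrelevant alternatives, then shifting attention toward a target item, while keeping the relative attention to its rivals fixed, weakly raises the cumulative focus on the target and weakly lowers that on each rival, in every period and every draw of a coupling. We prove the theorem in full by one short backward induction, using only that inspecting the target commutes with inspecting a rival. The same lemma gives the distributional form of the theorem without any coupling. For non-wasteful strategies and threshold stopping with an outside option, it also gives the effect on the demand for each item.

**keywords:** attention, sequential sampling, commuting operators, stochastic dominance

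**JEL codes:** D8, D91

## 1 Introduction

One extra look at an item can change the whole course of a search. What the decision-maker sees affects what she inspects next, and she might go on to neglect the very item that was brought to her notice. Gossner, Steiner, and Stewart (2021), henceforth GSS, show that this reaction never outweighs the initial push, provided that her strategy is stationary and satisfies independence of irrelevant alternatives (IIA), and that the push leaves the relative attention to other items unchanged. They call this result the Attention Theorem.

Their proof follows the baseline and manipulated processes forward in time. It introduces two random time changes that delete the inspections of the target, and shows by induction that the time-changed processes agree (their Coupling Lemma). A second induction then shows that the baseline process cannot overtake the manipulated one when the two meet.

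We replace these steps with a single inequality. The assumptions leave the decision-maker with two moves: inspect the target, or inspect a rival selected by a fixed rule. The moves act on different parts of the state, so their order is immaterial. Suppose that we want the target to receive attention, and that one period from now we would prefer an extra target move to an extra rival move. Then we have the same preference today. A rival move followed by the strategy's own step is worth *at most* "rival, then target." A target move followed by the strategy's own step is worth *at least* "target, then rival." These two bounds are equal. By backward induction the target move is always preferred, and so making it more often can only help.

The argument never compares the paths of the two processes, and it treats the target and each rival in the same way. It also applies equally to deterministic and random moves. With deterministic moves it proves the Attention Theorem draw by draw. With random moves it proves the stochastic dominance results directly, whereas GSS obtain them through the coupling.

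**Related literature** The model and the statements of Theorem 1 and Propositions 1 and 2 are due to GSS.<sup>1</sup> So are the idea of regarding the rivals as one item, the device of drawing each item's assessments in advance, and the argument about the outside option in Appendix A.2. Our contribution is the proof through Lemma 1. We use none of their results as an input.

Nie, Tian, Taylor, and Zou (2018) use essentially the same IIA condition to isolate one arm of a bandit. Shin, Ramdas, and Rinaldo (2019) observe that, together with an exploitation condition, it makes the number of pulls of an arm monotone in that arm's rewards. Liang, Mu, and Syrgkanis (2021) prove a counterpart of the Attention Theorem for correlated Gaussian sources, under conditions on the prior.

Our ingredients are classical. Combining a one-step comparison with a monotonicity property that survives iteration is the standard way to compare Markov chains (Daley, 1968; Keilson and Kester, 1977). Here commutation supplies the monotonicity. Exchanging the order of independent activities is familiar from bandit theory (Gittins and Jones, 1974) and from multiparameter stopping (Mandelbaum and Vanderbei, 1981). Attaching random instructions to sites in advance goes back at least to Diaconis and Fulton (1991).

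<sup>1</sup> They are, respectively, Theorem 1 and Propositions 3 and 4 of GSS. All numbering and comparisons refer to the version dated November 18, 2020.

## 2 Simplified setting

We begin with a decision-maker (DM) who has only two moves. Let $Z$ be a countable set of states. A *move* $M$ is a Markov transition on $Z$, possibly deterministic. For a bounded function $f$ on $Z$, write $Mf(z)$ for the expected value of $f$ after making the move from $z$. Inequalities between functions are pointwise, and $f\le g$ implies $Mf\le Mg$.

Two moves $T$ and $R$ are *separate* if the state has two components such that $T$ reads and changes only the first, and $R$ reads and changes only the second. Separate moves commute: $TRf$ and $RTf$ both equal the expected value of $f$ after one independent update of each component.

A *schedule* $w$ is a sequence of functions $w_s:Z\to[0,1]$. Starting from a fixed state $z_0$, in each period $s=0,1,\dots$ the DM makes move $T$ with probability $w_s(z_s)$ and move $R$ otherwise. Let $\mathrm E_w$ denote the resulting expectation.

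**Lemma 1** (Sandwich Lemma). *Suppose that $T$ and $R$ commute, and that $f$ is bounded and satisfies $Rf\le Tf$. If $w_s\le\hat w_s$ for all $s$, then $\mathrm E_w f(z_t)\le \mathrm E_{\hat w}f(z_t)$ for every $t$.*

*Proof.* Let $f_s(z)$ be the expected value of $f(z_t)$ under $w$, starting from state $z$ in period $s\le t$. Thus $f_t=f$ and

$$f_s=w_s\,Tf_{s+1}+(1-w_s)\,Rf_{s+1}.$$

Define $\hat f_s$ likewise from $\hat w$. We show by backward induction that $Rf_s\le Tf_s$ and $f_s\le \hat f_s$. Both hold for $s=t$. If they hold for $s+1$, then $Rf_{s+1}\le f_s\le Tf_{s+1}$, and therefore

$$Rf_s\;\le\; RTf_{s+1}\;=\;TRf_{s+1}\;\le\; Tf_s. \tag{1}$$

Moreover, $f_s\le \hat w_s\,Tf_{s+1}+(1-\hat w_s)\,Rf_{s+1}\le\hat f_s$. The claim is $f_0(z_0)\le \hat f_0(z_0)$. ∎

This is the only induction in the paper. Each application below consists of naming the two moves and the function $f$.

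## 3 Attention and its manipulation

There are $I\ge2$ items, forming the set $\mathcal I$. Their values are arbitrary and fixed throughout, so we omit them from the notation. In period $t$ the DM holds an assessment $p_t^j$ of each item $j$, taken from a countable set $A$. The initial profile $\mathbf p_0$ is given. She inspects one item, $\iota_t$. If $\iota_t=j$, the assessment of $j$ moves from $p$ to $q$ with probability $\phi^j(q\mid p)$, which may depend on the value of $j$, and the other assessments stay put.

An *attention strategy* $\alpha$ specifies the probability $\alpha^j(\mathbf p,t)$ of inspecting $j$ at profile $\mathbf p$ in period $t$. Let $P_\alpha$ be the induced law of $(\mathbf p_t,\iota_t)_t$. The *cumulative focus* $k(j,t;\alpha)$ is the number of inspections of $j$ before period $t$.

Fix a target $i$ and call the other items *rivals*. A strategy $\beta$ is *stationary* if it does not depend on $t$. It then satisfies *IIA$i$* if, for each rival $j$, the ratio $\beta^j(\mathbf p)/(1-\beta^i(\mathbf p))$ does not depend on $p^i$ wherever it is defined. A strategy $\mu$ is a *manipulation of $\beta$ with target $i$* if, for all $\mathbf p$ and $t$,

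$$\mu^i(\mathbf p,t)\ge\beta^i(\mathbf p), \tag{2}$$

and, whenever $\mu^i(\mathbf p,t)<1$,

$$\frac{\mu^j(\mathbf p,t)}{1-\mu^i(\mathbf p,t)}=\frac{\beta^j(\mathbf p)}{1-\beta^i(\mathbf p)}\quad\text{for all } j\ne i. \tag{3}$$

Under these assumptions the two strategies share one rule for selecting a rival. Let $\gamma^j(\mathbf p^{-i})$ be the right-hand side of (3), evaluated at any $p^i$ for which $\beta^i(\mathbf p)<1$. If there is no such $p^i$, let $\gamma(\mathbf p^{-i})$ be any distribution over rivals. Then, for $\alpha\in\{\beta,\mu\}$,

$$\alpha^j(\mathbf p,t)=\big(1-\alpha^i(\mathbf p,t)\big)\,\gamma^j(\mathbf p^{-i})\quad\text{for all } j\neq i. \tag{4}$$

Indeed, both sides vanish if $\alpha^i(\mathbf p,t)=1$. Otherwise $\beta^i(\mathbf p)<1$ by (2), and (4) follows from IIA$i$ and (3).

We write $\mathbf k=(k^j)_j\in\mathbb N^I$ for a vector of inspection counts, and apply Lemma 1 to the functions

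$$f=\mathbf 1\{k^i\ge m\}\qquad\text{and}\qquad f=-\mathbf 1\{k^j\ge m\},\qquad j\ne i,\ m\in\mathbb N. \tag{5}$$

If $T$ adds one to the target's count and $R$ adds one to some rival's count, each of these functions satisfies $Rf\le f\le Tf$.

**Proposition 1.** *Let $\beta$ be stationary and satisfy IIA$i$, and let $\mu$ be a manipulation of $\beta$ with target $i$. For every $t$ and $j\ne i$, $k(i,t;\mu)$ first-order stochastically dominates $k(i,t;\beta)$, and $k(j,t;\beta)$ first-order stochastically dominates $k(j,t;\mu)$.*

*Proof.* Take the state to be $(\mathbf p,\mathbf k)$, starting from $(\mathbf p_0,\mathbf 0)$. Let $T$ inspect the target, and let $R$ inspect a rival drawn from $\gamma(\mathbf p^{-i})$. Each move updates the assessment and the count of the inspected item, so the two are separate. By (4), the strategies $\beta$ and $\mu$ correspond to the schedules $\beta^i$ and $\mu^i$, which are ordered by (2). Apply Lemma 1 to the functions (5). ∎

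### 3.1 Coupling construction

The Attention Theorem makes the same comparison realization by realization. To state it, we draw all randomness in advance.

For each item $j$, independently, let $\pi^j=(\pi^j_\kappa)_{\kappa\ge0}$ be a Markov chain that starts at $p_0^j$ and has transitions $\phi^j$. A DM with counts $\mathbf k$ holds the assessments $\boldsymbol\pi_{\mathbf k}=(\pi^j_{k^j})_j$. Conditional on these chains, draw independently

- for each period $t$, a number $U_t$ uniform on $[0,1)$;
- for each vector $\mathbf k^{-i}$ of rival counts, a rival $b_{\mathbf k^{-i}}$ with distribution $\gamma(\boldsymbol\pi^{-i}_{\mathbf k})$.

A *draw* is a realization of $(\pi,U,b)$. Under $\alpha\in\{\beta,\mu\}$, the DM starts from $\mathbf k=\mathbf 0$, and with counts $\mathbf k$ in period $t$ she inspects

$$\iota_t=\begin{cases} i&\text{if } U_t<\alpha^i(\boldsymbol\pi_{\mathbf k},t),\\ b_{\mathbf k^{-i}}&\text{otherwise.}\end{cases} \tag{6}$$

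Since no $U_t$ or $b_{\mathbf k^{-i}}$ is consulted twice, the resulting process has law $P_\alpha$. Appendix A.1 gives the calculation.

**Theorem 1** (Attention Theorem). *Let $\beta$ be stationary and satisfy IIA$i$, and let $\mu$ be a manipulation of $\beta$ with target $i$. In every draw, for every $t$ and every $j\ne i$,*

$$k(i,t;\mu)\ge k(i,t;\beta)\qquad\text{and}\qquad k(j,t;\mu)\le k(j,t;\beta).$$

*Proof.* Fix a draw and take the state to be $\mathbf k$. Let $T$ add one to the count of $i$, and let $R$ add one to the count of $b_{\mathbf k^{-i}}$. These moves are separate. By (6) and (2), the two processes follow the schedules

$$w_s(\mathbf k)=\mathbf 1\{U_s<\beta^i(\boldsymbol\pi_{\mathbf k})\}\;\le\;\mathbf 1\{U_s<\mu^i(\boldsymbol\pi_{\mathbf k},s)\}=\hat w_s(\mathbf k).$$

Nothing is left to chance, so Lemma 1 says that each function in (5) is at least as large at the manipulated counts in period $t$ as at the baseline counts. As $m$ is arbitrary, this is the claim. ∎

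For pure strategies, our coupling is that of GSS. For stochastic strategies they randomize differently, and the same proof covers every draw of their construction; see Appendix A.1.

## 4 Manipulation of one-shot choice

Now let $A\subset\mathbb R$, and fix thresholds $\underline p^j<p_0^j<\bar p^j$. Item $j$ is *accepted* when $p^j\ge\bar p^j$ and *rejected* when $p^j\le\underline p^j$. The DM stops in the first period $\tau$ in which some item is accepted or all items are rejected. In the first case she chooses the accepted item, and in the second she chooses the outside option $oo$.

For $j\in\mathcal I\cup\{oo\}$, let $\tau^j=\tau$ if $j$ is chosen and $\tau^j=\infty$ otherwise. The *demand* for $j$ is $P_\alpha(\tau^j<\infty)$. A strategy is *non-wasteful* if it never inspects a rejected item while some item is not rejected.

**Proposition 2.** *Let $\beta$ be stationary and satisfy IIA$i$, let $\mu$ be a manipulation of $\beta$ with target $i$, and let both be non-wasteful. For every $t$ and every rival $j$,*

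$$P_\mu(\tau^i\le t)\ge P_\beta(\tau^i\le t),\qquad P_\mu(\tau^j\le t)\le P_\beta(\tau^j\le t), \tag{7}$$

$$P_\mu(\tau^{oo}\le t)=P_\beta(\tau^{oo}\le t). \tag{8}$$

*Letting $t\to\infty$, manipulation weakly raises the demand for the target, weakly lowers the demand for each rival, and leaves the demand for the outside option unchanged.*

*Proof.* Take the state to be $\mathbf p$. Let $T$ inspect the target, except that it is idle if the target is accepted or rejected. Let $R$ inspect a rival drawn from $\gamma(\mathbf p^{-i})$, except that it is idle if some rival is accepted or all rivals are rejected. These moves are separate.

Assign to $\alpha\in\{\beta,\mu\}$ the schedule that equals $1$ if the target is accepted, $0$ if a rival is accepted and the target is not, and $\alpha^i(\mathbf p,s)$ otherwise. The two schedules are ordered by (2).

Before $\tau$, non-wastefulness ensures that an idle move is never selected. From $\tau$ onward, the selected move is always idle. By (4), the schedule therefore generates the stopped process $\mathbf p_{\min\{t,\tau\}}$, in which an item is accepted at time $t$ exactly when it has been chosen by time $t$.

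Neither move undoes an acceptance. Hence $f=\mathbf 1\{p^i\ge\bar p^i\}$ and $f=-\mathbf 1\{p^j\ge\bar p^j\}$ both satisfy $Rf\le f\le Tf$, and Lemma 1 gives (7). Equation (8) is proved in Appendix A.2. ∎

## 5 Summary and discussion

The Attention Theorem rests on the fact that two moves commute. Whatever the strategy does in a given period is sandwiched between them, and by (1) this carries a preference for the target move back to the first period.

The proof also shows what the assumptions are for. Stationarity and IIA$i$ serve only to produce the rule $\gamma$ in (4). Without IIA$i$, the rival move reads the target's assessment and need not commute with the target move. Without stationarity, the rival move may itself vary from period to period. Conversely, our proofs apply to any two strategies that satisfy (4) with a common $\gamma$ and have ordered probabilities of inspecting the target, even if both probabilities vary with time. With two items, (4) always holds, which accounts for the observation of GSS that this case needs no restriction on the baseline strategy.

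## References

Daley, D. J. (1968). Stochastically monotone Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 10, 305–317.

Diaconis, P. and W. Fulton (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino* 49(1), 95–119.

Gittins, J. and D. Jones (1974). A dynamic allocation index for the sequential design of experiments. In J. Gani (Ed.), *Progress in Statistics*, pp. 241–266. North-Holland.

Gossner, O., J. Steiner, and C. Stewart (2021). Attention please! *Econometrica* 89(4), 1717–1751.

Keilson, J. and A. Kester (1977). Monotone matrices and monotone Markov processes. *Stochastic Processes and their Applications* 5(3), 231–241.

Liang, A., X. Mu, and V. Syrgkanis (2021). Dynamically aggregating diverse information. arXiv:1910.07015.

Mandelbaum, A. and R. J. Vanderbei (1981). Optimal stopping and supermartingales over partially ordered sets. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 57, 253–264.

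Nie, X., X. Tian, J. Taylor, and J. Zou (2018). Why adaptively collected data have negative bias and how to correct for it. In *International Conference on Artificial Intelligence and Statistics*, pp. 1261–1269.

Shin, J., A. Ramdas, and A. Rinaldo (2019). Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397.

# Appendix

## A Proofs

### A.1 Proofs for Section 3

*Proof that (6) generates the law $P_\alpha$.* Fix a history $h=(\mathbf p_0,\iota_0,\dots,\iota_{t-1},\mathbf p_t)$ in which only the inspected item's assessment changes in each period. It determines the counts $\mathbf k_0,\dots,\mathbf k_t$. A draw produces $h$ if and only if

(a) each chain $\pi^j$ begins with the successive assessments of $j$ recorded in $h$; and

(b) for each $s<t$, either $\iota_s=i$ and $U_s<\alpha^i(\mathbf p_s,s)$, or $\iota_s=b_{\mathbf k_s^{-i}}$ and $U_s\ge\alpha^i(\mathbf p_s,s)$.

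Event (a) has probability $\prod_{s<t}\phi^{\iota_s}(p^{\iota_s}_{s+1}\mid p^{\iota_s}_s)$. No variable is constrained twice in (b), because $\mathbf k^{-i}$ grows whenever a rival is inspected. Given any $\pi$ satisfying (a), event (b) therefore has probability $\prod_{s<t}\alpha^{\iota_s}(\mathbf p_s,s)$, by (4). The product of the two expressions is $P_\alpha(h)$. ∎

*Proof of Theorem 1 for the draws of GSS.* This variant is needed only to match their statement literally. One of their draws consists of the chains $\pi$, bits $a_{\mathbf p,s},c_{\mathbf p,s}\in\{0,1\}$, and rivals $b_{\mathbf y,n}$ indexed by $\mathbf y\in A^{I-1}$ and $n\in\mathbb N$. At profile $\mathbf p$ in period $s$, the manipulated process inspects $i$ if $a_{\mathbf p,s}=1$, and the baseline process does so if $a_{\mathbf p,s}c_{\mathbf p,s}=1$. Otherwise a process inspects $b_{\mathbf y,\nu(\mathbf y)}$, where $\mathbf y=\mathbf p^{-i}$ and $\nu(\mathbf y)$ counts its earlier rival inspections made at $\mathbf y$.

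Fix such a draw and take the state to be $(\mathbf k,\nu)$, with $\nu$ finitely supported. The target move involves only $k^i$, and the rival move involves only $(\mathbf k^{-i},\nu)$, so the moves are separate. The schedules are $a_{\boldsymbol\pi_{\mathbf k},s}\,c_{\boldsymbol\pi_{\mathbf k},s}\le a_{\boldsymbol\pi_{\mathbf k},s}$. Apply Lemma 1 to the functions (5). ∎

### A.2 Proofs for Section 4

*Proof of Proposition 2, equation (8).* We repeat the argument of GSS, using the coupling of Section 3.1. Let $\kappa^j$ be the first index at which $\pi^j$ is at most $\underline p^j$, provided that no earlier term is at least $\bar p^j$. If there is no such index, let $\kappa^j=\infty$.

The outside option can be chosen only if every $\kappa^j$ is finite. If they all are, then with probability one non-wastefulness keeps $k^j\le\kappa^j$ for all $j$ until the DM stops. No item is then accepted, and she stops exactly when $k^j=\kappa^j$ for all $j$, which happens in period $\sum_j\kappa^j$. Thus $\tau^{oo}=\sum_j\kappa^j$ almost surely under both strategies. ∎
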